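# The Memory Cost of the Kernel Trick Is Computational: Tight Bounds for Polynomial-Time Online Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known trade-offs between memory and regret in online kernel learning and kernel selection count stored examples. They do not apply to learners that use their bits in other ways. For $d$-bit instances, a learner with unlimited time can in fact save a factor of almost $d$.

We prove that a polynomial-time learner cannot, even when it is given the code of the kernel. Assuming that learning with errors (LWE) is hard, we construct an efficiently computable kernel on which every polynomial-time learner needs $(1-o(1))U^2d$ bits to learn data of margin $1/U$. The kernel Perceptron matches this bound, including the leading constant, whereas $\tilde O(U^2)$ bits suffice with unlimited time. Above the threshold, the optimal hinge-loss regret of polynomial-time learners with $\mathcal R$ bits is $\Theta(U\sqrt L+UL\sqrt{d/\mathcal R})$, where $L$ bounds the loss of the best hypothesis or the kernel alignment.

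One-way functions already give the lower bounds with $d^{1-\epsilon}$ in place of $d$. For learners that use the kernel as a black box, the bounds hold unconditionally and follow from a representer theorem for memory.

## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\ldots,\kappa_K$ and predicts the labels of $T$ instances, one at a time. It competes with the best function of norm at most $U$ in any of the corresponding reproducing kernel Hilbert spaces. The usual way to limit its memory is to keep a buffer of $B$ examples.

Li and Liao [1] asked how learnability, memory and data complexity are related. They proved regret bounds whose leading term is a data complexity divided by $\sqrt B$. The data complexity is either the kernel alignment or the loss of the competitor. Their analysis converts a memory budget into a buffer size by assumption. Their lower bound concerns hypotheses spanned by the buffered examples, as do the earlier ones that we know [2, 3, 5].

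This restriction matters. With $d$-bit instances, a buffer costs $Bd$ bits. A random projection of the feature space gives the same regret with $\tilde O(B)$ bits, for every kernel (Theorem 4). No information-theoretic argument can therefore justify the buffer model. On the other hand, a program that evaluates a kernel does not evidently provide a way to project its feature space. This leaves two questions.

**Q1.** When memory is counted in bits, can a polynomial-time learner obtain a better trade-off than a buffer does?

**Q2.** Exactly how many bits does a polynomial-time learner need for sub-linear regret?

We answer both questions, in the worst case over efficiently computable kernels.

1) **The threshold is $U^2d$ bits** (Theorem 2). Under LWE, every polynomial-time learner with $\mathcal R\le U^2d$ bits has
$$\mathbb E[\mathrm{Reg}]\ge \frac T2\Big(1-\frac{\mathcal R}{U^2d}-o(1)\Big)$$
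on some i.i.d. stream that is separable with margin $1/U$. The Perceptron makes at most $U^2$ mistakes on this stream using $(1+o(1))U^2d$ bits.

2) **Buffers give the optimal trade-off** (Theorem 3). Above the threshold, the optimal regret of polynomial-time learners on data of complexity $L$ is
$$\Theta\Big(U\sqrt L+UL\sqrt{d/\mathcal R}\Big).$$

3) **The factor $d$ is computational** (Theorem 4). With unlimited time, $d$ can be replaced by a polylogarithmic factor in both statements.

4) **Weaker assumptions suffice** (Theorems 5 and 6). One-way functions give the lower bounds with $d^{1-\epsilon}$ in place of $d$. Black-box learners require no assumption. For them, every finite kernel has a copy on which an $\mathcal R$-bit predictor is essentially a function of its kernel values against about $\mathcal R/d$ points.

The lower bounds use one kernel, so they apply to every $K$. We first encode signs so that two encodings reveal the product of their signs, while almost $d$ bits of side information are needed to decode one encoding. We then use short zero-knowledge proofs to turn the product rule into a positive semidefinite kernel on all of $\{0,1\}^d$.

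## 2 Related Work

Budget Perceptrons [3, 4] compete with hypotheses of norm about $\sqrt B$ using $B$ support vectors. Regret bounds for sparse online kernel learning and budgeted kernel selection appear in [5, 2, 1]. The lower bounds in this literature restrict the form of the hypothesis. Ours restrict only running time and the number of bits.

Random projection preserves margins [6], and random features make a related reduction efficient for kernels such as the Gaussian [8]. Balcan, Blum and Vempala [7] showed that a black-box kernel cannot in general be turned into a low-dimensional feature map without access to the data distribution. Cesa-Bianchi, Mansour and Shamir [9] bounded the number of kernel evaluations needed for learning. In our main result the learner has both the code of the kernel and polynomially many examples.

Unconditional memory lower bounds are known for parities [10, 11], sparse classifiers [12] and expert advice [14]. The closest to our setting is that of Dagan, Kur and Shamir [13]. They show that outputting a linear separator in one pass can require $\Omega(d^2)$ bits at margin $\Omega(1/\sqrt d)$. Their bound needs the output to be a separator in the original space. For learners that only predict, Theorem 4 excludes an unconditional bound of order $U^2d$.

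Gaps between efficient and unrestricted communication were studied in [15]. Replacing pseudorandom data by random data to prove incompressibility is a technique of incompressible cryptography [16]. Our encoding adapts Blom's key distribution scheme [17], using the BCH vectors of [18]. The short proofs use the homomorphic-encryption technique of [19]. To our knowledge, the sharp tail bound in Lemma 1 and the resulting lower bounds for kernel learning are new. Our upper bounds use standard tools.

## 3 Problem Setup

Instances lie in $\{0,1\}^d$. A kernel is a positive semidefinite function on pairs of instances with $\kappa(x,x)=1$. Let $\mathbb H_i$ be the ball of radius $U$ in the space of $\kappa_i$, where $U^2$ is a positive integer.

In round $t$ the adversary presents $x_t$, the learner predicts $\hat y_t\in[-1,1]$, and the adversary gives $y_t\in\{\pm1\}$. We use the hinge loss $\ell(v,y)=\max\{0,1-yv\}$, for which clipping a prediction to $[-1,1]$ never hurts. Let
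$$L^*=\min_{i\le K}\min_{f\in\mathbb H_i}\sum_{t=1}^T\ell(f(x_t),y_t),\qquad \mathrm{Reg}=\sum_{t=1}^T\ell(\hat y_t,y_t)-L^*.$$
The kernel alignment of [1] can be written as
$$\mathcal A_T=\sum_{t=1}^T\|y_t\kappa(x_t,\cdot)-\mu\|^2,\qquad \mu=\frac1T\sum_{t=1}^Ty_t\kappa(x_t,\cdot).$$
The function $\mu$ has norm at most $1$ and total loss $\mathcal A_T$. Hence $L^*\le\mathcal A_T$.

All parameters are polynomially bounded functions of $d$, and asymptotic notation refers to $d\to\infty$. We set $\mathrm{sgn}(0)=1$.

**Definition 1 (Learner with $\mathcal R$ bits).** The learner carries a state in $\{0,1\}^{\mathcal R}$ between rounds. It is not charged for scratch space within a round, the round number, a private read-only random tape, or the programs that evaluate the kernels. It is *efficient* if it runs in polynomial time per round.

Our lower bounds also hold for polynomial-size circuits that receive the kernel as input.

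**Assumption 1 (LWE).** Learning with errors, with any polynomial modulus-to-noise ratio, is hard for polynomial-size circuits.

We use only three known consequences, with security parameter $\lambda$.

- **(P1)** There is a pseudorandom function $F_s:\{0,1\}^{3\lambda}\to\{0,1\}$ with $s\in\{0,1\}^\lambda$ [20, 21].
- **(P2)** There is a semantically secure public-key encryption scheme with deterministic homomorphic evaluation of circuits of any prescribed polynomial depth $D$ [22]. Keys and encryptions of one bit, whether fresh or evaluated, have length $\mathrm{poly}(\lambda,D)$. After the usual truncation of the noise, decryption is correct for all random choices.
- **(P3)** Every NP language has a perfectly complete non-interactive zero-knowledge proof with a common reference string and a deterministic verifier [23, 24]. Except with negligible probability over that string, no false statement of the prescribed length has an accepting proof. A simulator generates a reference string with a trapdoor, and then produces proofs from the trapdoor and the statement alone. For polynomially many adaptively chosen true statements, the simulation is computationally indistinguishable from the real system.

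## 4 Lower Bound Framework

### 4.1 Hiding a Sign

Set
$$r=\lfloor d^{1/4}\rfloor,\qquad w=\lfloor d/(r+3)\rfloor,\qquad k=1+rw.$$
Let $\mathbb F$ be the field with $N=2^w$ elements, identified with $\mathbb F_2^w$. For $a\in\mathbb F$ define
$$u_a=(1,a,a^3,\ldots,a^{2r-1})\in\mathbb F_2^k .$$
Any $2r$ distinct vectors $u_a$ are linearly independent over $\mathbb F_2$. Indeed, a vanishing sum gives $\sum a^e=0$ for $e=0$ and all odd $e<2r$. Squaring extends this to all $e<2r$, which contradicts the invertibility of a Vandermonde matrix.

Let $c=(1,0,\ldots,0)$, so that $\langle c,u_a\rangle=1$. Given a symmetric matrix $M\in\mathbb F_2^{k\times k}$, encode a bit $b$ as
$$(a,z),\qquad a\text{ uniform in }\mathbb F,\qquad z=Mu_a+bc .$$
Define
$$W(a,z;a',z')=(-1)^{\langle u_{a'},z\rangle+\langle u_a,z'\rangle}.$$
Since $M$ is symmetric, encodings of $b$ and $b'$ under the same matrix satisfy
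$$W(a,z;a',z')=(-1)^{b+b'}. \tag{1}$$

Thus one labelled encoding decodes all the others. The next lemma shows that nothing appreciably shorter can do so. For a decoder $\psi:\mathbb F\times\mathbb F_2^k\to[-1,1]$, let
$$\mathrm{adv}_\psi(M)=\mathbb E_{a,b}\big[(-1)^b\psi(a,Mu_a+bc)\big],$$
where $a$ and $b$ are uniform.

**Lemma 1.** *Let $k'=rw-20r^2\log_2(2r)=d-O(d^{3/4})$. For every $\psi$ and a uniformly random symmetric $M$,*
$$\mathbb P\big[|\mathrm{adv}_\psi(M)|\ge2^{-r}\big]\le2^{-k'}.$$

**Lemma 2.** *Let $M_1,\ldots,M_n$ be independent uniform symmetric matrices, with $\log_2n<k'$. For any fixed decoders $\psi_{m,j}$, where $m\in\{0,1\}^{\mathcal R}$ and $j\le n$,*
$$\mathbb E\max_m\frac1n\sum_{j=1}^n\mathrm{adv}_{\psi_{m,j}}(M_j)\le2^{-r}+\frac{\mathcal R+2}{n(k'-\log_2n)}.$$

### 4.2 Constructing the Kernel

The function $W$ is not positive semidefinite on all strings. We therefore require each instance to prove that it is a correct encoding, under matrices generated from a short secret seed.

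Let $\lambda=\lceil d^\beta\rceil$ for a small constant $\beta>0$, and draw $s\in\{0,1\}^\lambda$. For $j\in\{0,1\}^\lambda$, also read as an integer, define
$$(M_j)_{pq}=F_s(j,\min\{p,q\},\max\{p,q\}).$$
Let $C_{j,a,z}$ be the circuit that, on input $s$, tests whether $z+M_ju_a\in\{0,c\}$. Its depth is $\mathrm{poly}(\lambda)+O(\log d)$.

The *public key* has three parts:

- a public encryption key $\mathsf{ek}$ for that depth;
- an encryption $\mathsf{ct}$ of $s$;
- a reference string for (P3).

Anyone can evaluate $C_{j,a,z}$ homomorphically on $\mathsf{ct}$, obtaining a ciphertext $\mathsf{ct}_{j,a,z}$. The *statement* of $(j,a,z)$ is that some coins of the key generator produce $\mathsf{ek}$ together with a secret key that decrypts $\mathsf{ct}_{j,a,z}$ to $1$.

This NP statement is specified by $(\mathsf{ek},\mathsf{ct}_{j,a,z})$, whose length is a fixed polynomial in $\lambda$. Choose $\beta$ so that the public key and the proofs have at most $\sqrt d$ bits. A tuple $x=(j,a,z,\pi)$ then fits into $d$ bits, with padding. Call $x$ *certified* if $\pi$ is an accepting proof of its statement. Define
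$$
\kappa(x,x')=\begin{cases}
\mathbb I_{j=j'}\,W(a,z;a',z')&\text{if both are certified},\\
1&\text{if neither is certified},\\
0&\text{otherwise}.
\end{cases}\tag{2}
$$

**Lemma 3.** *The function $\kappa$ is computable in polynomial time from the public key. Except with negligible probability over the key, it is a kernel on all of $\{0,1\}^d$. Its feature map sends a certified encoding of $b$ under $M_j$ to $(-1)^b\mathbf e_j$, and every uncertified string to $\mathbf e_\perp$, where these vectors $\mathbf e$ are orthonormal.*

### 4.3 Reduction from Bits to Examples

The *stream with $n$ directions* is generated as follows. In each round draw $j_t\in[n]$, $a_t\in\mathbb F$ and $b_t\in\{0,1\}$ independently and uniformly. Let $x_t$ be the resulting encoding with a fresh proof, and put $\sigma_t=(-1)^{b_t}$. The label may be any efficiently computable function of $\sigma_t$ and $\hat y_t$.

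**Theorem 1.** *Under Assumption 1, every efficient learner with $\mathcal R$ bits satisfies, uniformly in $t\le T$,*
$$\mathbb E[\sigma_t\,\mathrm{sgn}(\hat y_t)]\le(1+o(1))\frac{\mathcal R}{nd}+o(1). \tag{3}$$
*The expectation includes the choice of the key.*

A buffer with one labelled example from each of $B$ directions attains correlation $B/n$. Theorem 1 says that $\mathcal R$ bits are worth no more than about $\mathcal R/d$ such examples.

The proof allows the state to be any efficiently computable function of the entire past. It therefore also bounds the size of a model produced by efficient batch training.

## 5 Applications

### 5.1 The Threshold for Learnability

**Theorem 2.**

(i) *For every integer $B\ge U^2$, there is an efficient learner with $B(d+1)+O(\log(2BK))$ bits that predicts $\pm1$ and makes at most*
$$K\Big(B+1+\frac{L^*}{1-U/\sqrt{B+1}}\Big)$$
*mistakes on every sequence.*

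(ii) *Under Assumption 1, for every efficient learner with $\mathcal R\le U^2d$ bits, there are a kernel of the form (2) and an i.i.d. stream with $L^*=0$ on which*
$$\mathbb E[\mathrm{Reg}]\ge\frac T2\Big(1-\frac{\mathcal R}{U^2d}-o(1)\Big).$$

Part (i) is the Perceptron with restarts. Fix $K$ and $\eta>0$, and suppose $L^*+U^2=o(T)$. Then $(1+\eta)U^2d$ bits give sub-linear regret, and $(1-\eta)U^2d$ bits do not. This answers **Q2**.

For $U=1$, the kernel matrix of the hard stream is exactly $(y_ty_{t'})_{t,t'}$, so $\mathcal A_T=0$. Even this perfectly aligned problem requires $(1-o(1))d$ bits. The logarithmic budget that suffices in [1] must therefore be counted in examples. For efficient learners it cannot be compressed to logarithmically many bits.

### 5.2 The Data-dependent Trade-off

From now on $K=1$. For general $K$, the upper bounds can be applied to the average kernel with $\sqrt KU$ in place of $U$, provided their memory conditions hold for this larger radius.

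The upper bounds use a Perceptron with real-valued predictions. It receives vectors $v_t$ with $\|v_t\|\le3$.

> **Algorithm 1** (parameter $B$).
> At the start of each epoch, set $\theta=0$ and $p=0$. In round $t$:
>
> 1. Put $q=\max\{p,0\}$.
> 2. Predict the multiple $\hat y_t$ of $1/B$ in $[-1,1]$ nearest to $\langle\theta,v_t\rangle/(1+q)$.
> 3. If $\hat y_t\ne y_t$, update $\theta\leftarrow\theta+y_tv_t$ and $p\leftarrow p-y_t\hat y_t$.
> 4. After $B$ updates, start a new epoch.

With $v_t=\kappa(x_t,\cdot)$, the algorithm is efficient and uses $B(d+1)+O(\log B)$ bits.

**Theorem 3.** *Fix $\eta>0$. Let $U\ge2$, $2U^2\le L\le T$ and $\mathcal R\ge(1+\eta)U^2d$.*

(i) *An efficient learner with $\mathcal R$ bits guarantees $\mathrm{Reg}=O_\eta\big(U\sqrt L+UL\sqrt{d/\mathcal R}\big)$ whenever $L^*\le L$.*

(ii) *Under Assumption 1, for every efficient learner with $\mathcal R$ bits, there are a kernel of the form (2) and an adversary that always ensures $L^*\le\mathcal A_T\le L$, such that*
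$$\mathbb E[\mathrm{Reg}]=\Omega\big(U\sqrt L+UL\sqrt{d/\mathcal R}\big).$$

This answers **Q1** for both data complexities of [1], with no logarithmic gap. The labels in (ii) may depend on the current prediction, as the protocol permits.

### 5.3 Learners with Unlimited Time

**Theorem 4.** *For every kernel on $\{0,1\}^d$ and every integer $B\ge400U^2$, there is a learner with $O(B\log^2(BT)+\log d)$ bits that satisfies*
$$\mathbb E[\mathrm{Reg}]=O\big(U\sqrt L+UL/\sqrt B+U^2\big)$$
*against every adversary that ensures $L^*\le L$. It never rereads its random tape.*

On the streams of Theorem 2, this learner has regret $O(U^2)$ with $O(U^2\log^2d)$ bits. An efficient learner has regret $\Omega(T)$ even with $0.99\,U^2d$ bits.

### 5.4 Weaker Assumptions

**Theorem 5.** *Suppose one-way functions secure against polynomial-size circuits exist, and fix $0<\epsilon<1$. Then the lower bounds in Theorems 2 and 3 hold with $d^{1-\epsilon}$ in place of $d$, for efficiently computable kernels on $\{0,1\}^d$. These kernels have descriptions of length $\mathrm{poly}(d,T)$, and the streams need not be i.i.d.*

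Finally, consider learners with unlimited time that access the kernel only through evaluation queries. Here a structural statement holds for every geometry.

Let $h=\lfloor\sqrt d\rfloor$, and let $\kappa_0$ be a normalized kernel on a set $\mathcal Z$ of at most $2^h$ points. Give each point $2^{5h}$ *names*, drawn from $\{0,1\}^d$ uniformly without replacement. Each name inherits the feature vector of its point. All other strings share one unit vector orthogonal to these. Call the resulting kernel $\kappa$.

**Theorem 6 (Representer theorem for memory).** *Let $\mathcal R\le2^h$. Suppose a deterministic algorithm computes $P(m,x)\in[-1,1]$ from $m\in\{0,1\}^{\mathcal R}$ and $x$, using at most $2^h$ queries to $\kappa$. Put*
$$B=\Big\lfloor\frac{\mathcal R+2h}{d-14h}\Big\rfloor .$$
*With probability $1-O(2^{-h})$, every state $m$ admits points $\zeta_1,\ldots,\zeta_B$ and a function $\psi$ with the following property. For every $\zeta\in\mathcal Z$, the average of $P(m,\cdot)$ over the names of $\zeta$ is*
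$$\psi\big(\kappa_0(\zeta,\zeta_1),\ldots,\kappa_0(\zeta,\zeta_B)\big)\pm O(2^{-h}).$$

To apply it, fix the learner's coins, take $\mathcal Z=\{\pm\mathbf e_j\}$ and $P=\mathrm{sgn}(\hat y_t)$, and present uniformly random names. For all but $B$ directions, $\mathbf e_j$ and $-\mathbf e_j$ give the same arguments to $\psi$. This proves (3). The lower bounds in Theorems 2 and 3 therefore hold unconditionally for black-box learners with up to $2^h$ queries per round.

## 6 Conclusion

For polynomial-time learners that must handle every efficiently computable kernel, counting stored examples gives the correct memory bounds under LWE. The threshold for learnability is correct including its leading constant, and the data-dependent trade-off is correct up to constant factors. Both statements fail by a factor of almost $d$ in memory when running time is unrestricted.

Our hard kernels are cryptographic, and we make no such claim for kernels with efficient random features. It remains open whether a kernel used in practice has a similar gap, and whether one-way functions suffice for the exact threshold.

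## Appendix

### A.1 Proof of Lemma 1

We bound the $2r$-th moment of the advantage by expanding it over graphs.

A *configuration* consists of:

- a finite simple graph $\Gamma$;
- a function $g_i:\mathbb F\times\mathbb F_2^k\to[-1,1]$ at each vertex;
- a set of *free* vertices, none of which is isolated;
- a fixed label $a_i\in\mathbb F$ at every other vertex.

Its value is
$$S=\sum_{(a_i)_{i\text{ free}}}\mathbb E_z\prod_i g_i(a_i,z_i)\prod_{ij\in\Gamma}W(a_i,z_i;a_j,z_j),$$
where the $z_i$ are independent and uniform at all vertices. Let $S^{\ne}$ be the same sum restricted to pairwise distinct free labels.

**Lemma A.1.** *With $v\le2r$ free vertices, $|S^{\ne}|\le(2r)^{14r^2}N^{v/2}$.*

*Proof.* The case $v=0$ is immediate. Let $\Lambda_v$ be the supremum of $|S|/N^{v'/2}$ over configurations with $v'\le v$ free vertices. Then $\Lambda_0=1$, the sequence is nondecreasing, and $\Lambda_v\le N^{v/2}<\infty$. Fix $1\le v\le2r$.

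**Step 1: disjoint supports.** Suppose there are disjoint sets $E_i\subseteq\mathbb F$, one for each free vertex, such that $g_i(a,\cdot)=0$ for $a\notin E_i$. We claim that
$$|S|\le\sqrt{\Lambda_{v-1}\Lambda_v}\,N^{v/2}. \tag{A1}$$

Choose a free vertex and one of its neighbours. Split all vertices into $V_1$ and $V_2$, placing the chosen vertex in $V_1$ and the neighbour in $V_2$. Arrange that the two sides have $\lceil v/2\rceil$ and $\lfloor v/2\rfloor$ free vertices, respectively.

For $i=1,2$, let $X_i$ be the free vertices of $V_i$ with a neighbour on the other side. Let $Y_i$ be the remaining free vertices of $V_i$. Then
$$|X_1|,|X_2|\le r,\qquad 2|Y_1|\le v-1,\qquad 2|Y_2|\le v .$$

For $\alpha\in\prod_{i\in X_1}E_i$, multiply the vertex and edge factors inside $V_1$. Sum over the labels of $Y_1$, and average over $(z_i)_{i\in Y_1}$. This gives a function $G_\alpha$ of $(z_i)_{i\in V_1\setminus Y_1}$. Define $H_{\alpha'}$ in the same way on $V_2$.

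The product of the crossing edge factors is a character in the $z$ variables. Its frequency at $i\in V_1\setminus Y_1$ is
$$\xi_i(\alpha')=\sum_{j\in V_2,\ ij\in\Gamma}u_{a_j}.$$
Define the frequencies $\xi'(\alpha)$ on the other side symmetrically. In terms of Fourier coefficients,
$$S=\sum_{\alpha,\alpha'}\widehat{G_\alpha}(\xi(\alpha'))\,\widehat{H_{\alpha'}}(\xi'(\alpha)).$$

The map $\alpha'\mapsto\xi(\alpha')$ is injective. To see this, suppose two assignments differ at $j\in X_2$, and take a neighbour $i\in V_1$ of $j$. Because the sets $E_j$ are disjoint, the two values of $\xi_i$ differ by a sum of between $2$ and $2r$ distinct vectors $u_a$. That sum is nonzero. The same argument applies to $\xi'$.

Cauchy–Schwarz and Parseval now give
$$S^2\le\Big(\sum_\alpha\mathbb E\,G_\alpha^2\Big)\Big(\sum_{\alpha'}\mathbb E\,H_{\alpha'}^2\Big).$$

The quantity $\mathbb E\,G_\alpha^2$ is itself the value of a configuration. Its free vertices are two copies of $Y_1$. The vertices of $V_1\setminus Y_1$ have fixed labels and functions $g_i^2$, and the edges among them disappear because $W^2=1$. No free vertex is isolated, since all neighbours of $Y_1$ lie in $V_1$. Hence
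$$\mathbb E\,G_\alpha^2\le\Lambda_{v-1}N^{|Y_1|},\qquad \mathbb E\,H_{\alpha'}^2\le\Lambda_vN^{|Y_2|}.$$
There are at most $N^{|X_1|}$ choices of $\alpha$ and $N^{|X_2|}$ choices of $\alpha'$. This proves (A1).

**Step 2: distinct labels.** Assign each element of $\mathbb F$ independently to a uniformly random free vertex. For free $i$, set $g_i$ to zero on the elements not assigned to $i$. A tuple of distinct labels survives with probability $v^{-v}$, and no other tuple survives. Averaging (A1) gives
$$|S^{\ne}|\le v^v\sqrt{\Lambda_{v-1}\Lambda_v}\,N^{v/2}. \tag{A2}$$

**Step 3: arbitrary labels.** Split $S$ according to which free labels are equal. There are at most $v^v$ patterns.

For a pattern with $v'$ singleton classes, fix the labels of all larger classes. There are at most $N^{(v-v')/2}$ choices. Set the singleton functions to zero at these labels. What remains is a sum $S^{\ne}$ with $v'$ free vertices. By (A2), or by the bound $1$ when $v'=0$,
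$$|S|\le v^{2v}\sqrt{\Lambda_{v-1}\Lambda_v}\,N^{v/2}.$$

Since $\Lambda_v$ is finite, it follows that $\Lambda_v\le v^{4v}\Lambda_{v-1}$. Thus $\Lambda_{2r}\le(2r)^{4r(2r+1)}\le(2r)^{12r^2}$. Substitution into (A2) proves the lemma. ∎

We return to Lemma 1. Put
$$\bar\psi(a,z)=\tfrac12\big(\psi(a,z)-\psi(a,z+c)\big).$$
Then $|\bar\psi|\le1$, $\mathbb E_z\bar\psi(a,z)=0$, and
$$N\,\mathrm{adv}_\psi(M)=\sum_a\bar\psi(a,Mu_a).$$

Expand the $2r$-th power, and group the terms by the equality pattern of their labels. There are at most $(2r)^{2r}$ patterns. Consider one with distinct labels $a_1,\ldots,a_p$ of multiplicities $s_1,\ldots,s_p$, and put $g_i=\bar\psi^{s_i}$.

Extend $u_{a_1},\ldots,u_{a_p}$ to a basis. In this basis, the entries of the bilinear form $M$ are independent and uniform, apart from symmetry. The vectors $z_i=Mu_{a_i}$ are therefore uniform subject to the $\binom p2$ independent constraints
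$$\langle u_{a_j},z_i\rangle=\langle u_{a_i},z_j\rangle,\qquad i<j.$$
Their density with respect to the uniform distribution is
$$\prod_{i<j}\big(1+W(a_i,z_i;a_j,z_j)\big).$$
Expanding this product gives at most $2^{2r^2}$ graphs.

A graph contributes zero if a vertex with $s_i=1$ is isolated. Otherwise, let $v$ be the number of vertices with $s_i=1$, and declare them free. Fix the other labels in at most $N^{(2r-v)/2}$ ways, and set the free functions to zero at those labels. Lemma A.1 bounds each remaining sum. Altogether,
$$\mathbb E\,\mathrm{adv}_\psi^{2r}\le N^{-2r}(2r)^{2r}\,2^{2r^2}(2r)^{14r^2}N^r\le(2r)^{18r^2}2^{-rw}.$$
Markov's inequality at level $2^{-r}$ costs a factor $2^{2r^2}\le(2r)^{2r^2}$, which gives the claim. ∎

### A.2 Proof of Lemma 2

Let $Z_m$ count the indices $j$ with $|\mathrm{adv}_{\psi_{m,j}}(M_j)|\ge2^{-r}$, and put $\tau=k'-\log_2n$. Independence and Lemma 1 give
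$$\mathbb E\,2^{\tau Z_m}\le(1+1/n)^n\le4.$$
By Jensen's inequality,
$$\tau\,\mathbb E\max_mZ_m\le\log_2\sum_m\mathbb E\,2^{\tau Z_m}\le\mathcal R+2.$$
For every $m$, the average advantage is at most $2^{-r}+Z_m/n$. ∎

### A.3 Proof of Lemma 3

Homomorphic evaluation, proof verification and $W$ are computable in polynomial time.

Except with negligible probability, every certified instance has a true statement. Decryption is correct for every key pair that the generator can produce, so a true statement implies $C_{j,a,z}(s)=1$. Thus $z=M_ju_a+bc$ for a unique bit $b$. By (1), the function (2) is the inner product of the stated feature vectors. ∎

### A.4 Proof of Theorem 1

For each $d$, fix the round $t$ that maximizes the left side of (3). The value $\sigma_t\,\mathrm{sgn}(\hat y_t)$ is the output of a polynomial-size experiment. We modify the experiment three times. Each modification changes the expectation negligibly.

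1. Generate the reference string and all proofs with the simulator. All statements are true, so (P3) applies. The decryption key and its generating coins are now unused.
2. Let $\mathsf{ct}$ encrypt $0^\lambda$ instead of $s$. The simulator may now receive false statements, but it remains a polynomial-time algorithm. Semantic security (P2) therefore applies.
3. The seed $s$ is now used only through evaluations of $F_s$. By (P1), replace $F_s$ with a random function.

In the last experiment, condition on the public key, the simulator's trapdoor and the learner's random tape. The matrices $M_1,\ldots,M_n$ remain independent and uniform.

Let $\psi_{m,j}(a,z)$ be the expected sign of the round-$t$ prediction from state $m$ on $(j,a,z,\pi)$, where $\pi$ is a simulated proof. These functions do not depend on the matrices.

The triple $(j_t,a_t,b_t)$ is independent of the matrices and the state $m_t$ at the start of the round, taken jointly. The conditional expectation of $\sigma_t\,\mathrm{sgn}(\hat y_t)$ is therefore
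$$\mathbb E\,\frac1n\sum_j\mathrm{adv}_{\psi_{m_t,j}}(M_j).$$
Lemma 2 bounds this quantity. Since $k'-\log_2n=(1-o(1))d$, we obtain (3). ∎

### A.5 Proof of Theorem 2

(i) Run the kernel Perceptron, storing the examples on which it errs. At mistake $B+1$, empty the buffer and move to the next kernel in cyclic order.

Over the mistakes of a completed run for $\kappa_i$, the usual Perceptron calculation gives
$$\Big\|\sum_t y_t\kappa_i(x_t,\cdot)\Big\|^2\le B+1.$$
Every $f\in\mathbb H_i$ thus has loss at least $B+1-U\sqrt{B+1}$ during that run. The best kernel consequently completes at most
$$c_*=\frac{L^*}{B+1-U\sqrt{B+1}}$$
runs. At most $K(c_*+1)$ runs are started, each with at most $B+1$ mistakes.

(ii) Use the stream with $n=U^2$ directions and labels $y_t=\sigma_t$. The function $\sum_{j\le n}\mathbf e_j$ has norm $U$ and zero loss.

The learner loses at least $1$ whenever $\mathrm{sgn}(\hat y_t)\ne\sigma_t$. By (3), this event has probability at least $\frac12(1-\mathcal R/(nd)-o(1))$. Discard the negligible fraction of keys excluded in Lemma 3, and fix the key and its secrets by averaging. For fixed keys and secrets, the examples are i.i.d. ∎

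### A.6 Proof of Theorem 3

**Upper bound.** Consider an update of Algorithm 1. Since $\hat y_t\ne y_t$ and $q\le B-1$, the rounding rule gives
$$y_t\big(\langle\theta,v_t\rangle-(1+q)\hat y_t\big)\le\frac{1+q}B\le1 .$$
Hence $\|\theta\|^2+q^2$ increases by at most
$$2y_t\langle\theta,v_t\rangle+9-2qy_t\hat y_t+1\le14.$$
After an epoch with $\nu$ updates, $\|\theta\|^2+q^2\le14\nu$. The learner's loss in the epoch is $\nu+p\le\nu+4\sqrt\nu$.

With $v_t=\kappa(x_t,\cdot)$, we have in particular
$$\Big\|\sum_{\text{updates }t}y_t\kappa(x_t,\cdot)\Big\|\le10\sqrt\nu. \tag{A3}$$
Let $L_{\rm ep}$ be the loss of the overall best hypothesis in this epoch. By (A3), $L_{\rm ep}\ge\nu-10U\sqrt\nu$. The regret in the epoch is therefore at most $14U\sqrt\nu$, and $\nu\le2L_{\rm ep}+100U^2$.

If $B\ge400U^2$, a completed epoch has $L_{\rm ep}\ge B/2$. Its regret is then at most $28UL_{\rm ep}/\sqrt B$. Summing these bounds and adding the last epoch gives
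$$\mathrm{Reg}=O\big(UL^*/\sqrt B+U\sqrt{L^*}+U^2\big). \tag{A4}$$

For $\mathcal R\ge10^3U^2d$, take $B=\lfloor\mathcal R/(2d)\rfloor$. For smaller $\mathcal R$, use Theorem 2(i) with $B=\lfloor(1+\eta/2)U^2\rfloor$. Its loss is $O_\eta(L)$, which is the required order in that range.

**Lower bound.** Put $T'=\lfloor L/4\rfloor$, so that $T'\ge L/8\ge U^2/4$. We give two adversaries for the first $T'$ rounds.

After round $T'$, both repeat one example with label $+1$ and feature vector $\mathbf e_*$ in an unused direction. The mean minimizes the sum of squared distances, so
$$\mathcal A_T\le\sum_t\|y_t\kappa(x_t,\cdot)-\mathbf e_*\|^2\le4T'\le L.$$

The first adversary uses the stream with $n=\lceil4\mathcal R/d\rceil$ directions. Set
$$\gamma=\frac U{2\sqrt n}\le1,\qquad f=\mathbf e_*+\gamma\sum_{j\le n}\mathbf e_j,\qquad y_t=\mathrm{sgn}(\gamma\sigma_t-\hat y_t).$$
Then $\|f\|\le U$, and $f$ has zero loss after round $T'$. In an earlier round, the regret against $f$ is $|\gamma\sigma_t-\hat y_t|$. This is at least $\gamma$ when $\mathrm{sgn}(\hat y_t)\ne\sigma_t$.

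By (3), that event has probability at least $1/3$ for large $d$, also after discarding the exceptional keys. Some valid key therefore gives expected regret at least
$$\gamma T'/3=\Omega\big(UL\sqrt{d/\mathcal R}\big).$$

The second adversary presents feature vectors $\mathbf e_1,\ldots,\mathbf e_{T'}$ with independent uniform labels. The learner's expected loss on these rounds is $T'$. The function
$$\mathbf e_*+\frac U{2\sqrt{T'}}\sum_{t\le T'}y_t\mathbf e_t$$
has norm at most $U$ and total loss $T'-U\sqrt{T'}/2$. This gives regret $\Omega(U\sqrt L)$. The larger of the two bounds proves the claim. ∎

### A.7 Proof of Theorem 4

Consider a signed sum $g=\sum_i\pm\kappa(x_i,\cdot)$ of at most $B$ terms. Say that a map $\Pi:\{0,1\}^d\to\mathbb R^D$ is *accurate* on it if
$$\tfrac12\|g\|-1\le\Big\|\sum_i\pm\Pi(x_i)\Big\|\le2\|g\|+1 .$$

Take a Gaussian projection of the feature vectors, and round its coordinates to multiples of $1/(BD)$. The chi-squared tail bounds show that it fails on a fixed sum with probability at most $2e^{-D/4}$.

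There are $2^{O(Bd)}$ such sums. By Chernoff's inequality and a union bound, there is a fixed list of $O(Bd\,e^{D/4})$ maps such that, for every sum, at most a $4e^{-D/4}$ fraction of the list fails.

At the start of each epoch, the learner draws and stores a random index into this list. It runs Algorithm 1 with $v_t=\Pi(x_t)$, using $v_t=0$ if the norm exceeds $3$. Its memory is $O(D\log(BD)+\log d)$ bits.

To handle adaptivity, fix the adversary's coins and the history before an epoch. For the analysis only, run the exact kernel Perceptron from the start of the epoch. Call the epoch *regular* if this Perceptron makes at most $5B$ mistakes.

The Perceptron makes at most $2L_{\rm ep}+U^2$ mistakes. In an irregular epoch we therefore have $L_{\rm ep}\ge2B$. The learner loses at most $2B$, so its regret in that epoch is nonpositive.

In a regular epoch, the learner's prediction differs from the Perceptron's in at most $6B$ rounds. These rounds and the learner's predictions in them determine the whole epoch, by induction over time. There are thus at most
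$$\big(1+T(2B+1)\big)^{6B}$$
possible regular epochs, and this set does not depend on the chosen map.

For each possibility, require accuracy on every individual instance and on the final sum of updates. With $D=O(B\log(BT))$, a union bound makes the failure probability at most $T^{-3}$.

On success, the true sum in a regular epoch has norm at most $2\sqrt{14\nu}+2\le10\sqrt\nu$ when $\nu\ge1$. So (A3) holds in every regular epoch, and (A4) follows. Failures add $O(1)$ to the expected regret. ∎

### A.8 Proof of Theorem 5

Use Section 4.1 with $d_0=\lfloor d^{1-\epsilon}\rfloor$ in place of $d$, and with truly random matrices. Draw all triples $\omega_t=(j_t,a_t,z_t)$ of the stream in advance, writing each with $d_0$ bits.

We certify the triples with a variant of Naor's commitment [25]. Put $\lambda=\lfloor d^\epsilon/2\rfloor$, and let $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ be a pseudorandom generator [21].

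For each round $t$ and bit position $p$, the public key contains two strings $Y_{t,p,0}$ and $Y_{t,p,1}$. The string indexed by the bit $\omega_{t,p}$ is $G(s_{t,p})$ for a random seed $s_{t,p}$. The other string is uniform. The instance is
$$x_t=\big(t,\omega_t,(s_{t,p})_{p\le d_0}\big),$$
which fits into $d$ bits. An instance is certified if each of its seeds matches the public string indexed by the corresponding bit. Define $\kappa$ by (2).

Except with negligible probability, none of the uniform strings is in the range of $G$. Only the sampled triples can then be certified, so the conclusion of Lemma 3 holds.

Now replace the uniform strings by outputs of $G$ on independent seeds. Those seeds are never revealed, so the change is computationally undetectable. In the modified experiment, the key and the full table of seeds are independent of the triples.

Condition on that table and on the learner's tape. Each instance is now a fixed function of its round number and triple. Lemma 2 gives (3) with $d_0$ in place of $d$, exactly as in A.4. The lower-bound arguments of A.5 and A.6 then apply with $d_0$. ∎

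### A.9 Proof of Theorem 6

The argument is in the spirit of presampling for random oracles [26]. There are at most $2^{6h}$ slots to which names are assigned.

**Guessing names.** Fix a state $m$ and an ordering of the slots. For each slot in turn, reveal its name and run $P$ on it. Whenever a query contains a name not yet revealed, reveal its slot and call the name *guessed*.

At most $2^{7h+1}$ strings occur in queries. Given everything revealed so far, a new string is an unrevealed name with probability at most $2^{6h+1-d}$. The probability of more than $B$ guesses is therefore at most
$$2^{(13h+2-d)(B+1)}\le\delta:=2^{-\mathcal R-2h}.$$

**Popular names.** Call a name *borrowed* if $P$ queries it when run on a different name. Call a borrowed name *popular* if at least $4B$ other names borrow it. A borrowed name is guessed whenever one of its borrowers precedes it in the ordering.

Applying the bound above to one ordering and its reverse shows that at most $2B$ names are borrowed, except with probability $2\delta$.

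When this holds, a uniformly random ordering guesses all popular names with probability at least $1-2B/(4B+1)\ge1/2$. The event that at most $2B$ names are borrowed and more than $B$ are popular thus has probability at most $2\delta$.

A union bound over $m$ shows that, with probability $1-O(2^{-2h})$, every state has at most $2B$ borrowed names and at most $B$ popular names.

**Representation.** Let $\zeta_1,\ldots,\zeta_B$ be the points of the popular names, padded arbitrarily if there are fewer. Put $v(\zeta)=(\kappa_0(\zeta,\zeta_i))_{i\le B}$.

All but $8B^2+B$ input names are not popular and query no name other than themselves and the popular names. For such a name $x$ of $\zeta$,
$$P(m,x)=\Psi(x,v(\zeta)).$$
Here $\Psi$ simulates $P$ using the popular names, their points and $v(\zeta)$. It treats every other string except $x$ as a non-name. The exceptional inputs form an $O(2^{-3h})$ fraction of the names of any point.

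It remains to remove the dependence on $x$. Fix $m$, a set of at most $B$ slots, and a point $\zeta$. Condition on the names in those slots. This fixes the corresponding function $\Psi$. Let $\psi(v)$ be the average of $\Psi(x,v)$ over all other strings $x$.

The remaining names of $\zeta$ are a uniform sample without replacement from those strings. By Hoeffding's inequality, their average differs from $\psi(v(\zeta))$ by more than $2^{-h}$ with probability $\exp(-\Omega(2^{3h}))$.

There are only $2^{O(h2^h)}$ choices of the state, the slots and the point. A union bound over them covers the actual popular slots of every state and completes the proof. ∎
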